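# A Rank Approach to Integer Matrix Completion: Optimal Reductions of the Structure Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allocating indivisible resources often amounts to finding a $(0,1)$-matrix with given row/column sums and prescribed zeros. Mo, Chen, Khong and Qiu characterized the existence of such a matrix by a structure tensor whose order is the number $\lambda$ of distinct columns of the zero pattern. We show that the governing parameter is a rank. For a pattern with $T$ columns, $(T+1)^\rho$ inequalities suffice, where $\rho$ is the least rank obtainable by moving each column by less than $2$ in the $1$-norm. The inequalities are selected without knowledge of the row sums. Always $\rho\le\lambda$, and $\rho=1$ is possible when $\lambda=T$. We also prove lower bounds. They give the exact length of the shortest criterion for a broad family of patterns with repeated rows, and they classify the hereditary classes that admit criteria of polynomial length. The criterion extends to integer matrices and applies to differentiated energy services.

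## 1 Introduction

Seats, machine hours and charging slots come in whole units, and not every unit may go to every claimant. A provider who knows its supply wants a rule that tells which collections of requests can be honored. A convenient rule is a list of budgets: each request uses a known amount of each budget, and a collection is acceptable exactly when no budget is exceeded. This paper studies how long such a list must be.

Matrix completion makes the question precise. Rows stand for requests, columns stand for supplies, and forbidden assignments are prescribed zeros. Without prescribed zeros, the Gale–Ryser theorem needs one inequality per column [1,2]. The same holds for a zero diagonal [3,4] and, by a theorem of Anstee, for one zero in each column [5]. An extension to integer matrices appears in [6], and Miller shortens several of these criteria [7]. A block of zeros is treated in [8] and a staircase in [9]. For arbitrary patterns, network flow theory gives exponentially many inequalities [10,11], some of which are redundant for reasons of connectivity [12]. Mo, Chen, Khong and Qiu [13] reduce the list to a tensor with $\prod_{i=1}^\lambda(t_i+1)$ entries, where $t_1,\dots,t_\lambda$ are the multiplicities of the distinct columns of the pattern.

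We improve this last theorem as follows.

- The size of the tensor counts the column sets without a repeated column. We replace it by the number of *linearly independent* column sets, and the columns may first be perturbed to lower the rank (Theorem 10).
- If any two columns share an allowed row and each row is repeated often enough, this number, less two trivial inequalities, is exactly optimal. This holds among all criteria that are additive over the rows (Theorem 12).
- For every pattern with two zero-free rows, the optimal number of cut inequalities lies between $2^{\Omega(\rho/\log\rho)}$ and $(T+1)^\rho$ (Theorem 14).
- In a hereditary class that allows zero-free rows, the optimal number is either $\Theta(T^\beta)$ for an explicit integer $\beta$, or exactly $2^T-2$. Four obstructions decide which (Theorem 18).

The closest antecedent of our upper bound is the work of Punnen, Sripratak and Karapetyan [14]. They show that a bilinear $(0,1)$-program of rank $p$ with $T$ variables on one side has at most $2^p\binom Tp$ candidate optima. We are not aware of earlier lower bounds for lists tailored to the column sums. Our results concern the length of criteria; a single instance can be decided in almost-linear time by maximum flow [15].

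Section 2 collects known results. Section 3 contains the criterion and the lower bounds. Sections 4 and 5 treat energy services and integer matrices, and Section 6 concludes.

*Notation.* Let $\mathbb N=\{0,1,\dots\}$, $[T]=\{1,\dots,T\}$ and $[a]^+=\max\{a,0\}$. For $M\subseteq[T]$, put $\bar M=[T]\setminus M$. The sets $\emptyset$ and $[T]$ are called *trivial*. A prime denotes transposition. The $j$th column of $F$ is $F_j$, the submatrix with rows $L$ and columns $M$ is $F[L,M]$, and the sum of its entries is $F(L,M)$. Likewise $h(M)=\sum_{j\in M}h_j$. We write $O$, $E$ and $I$ for zero, all-ones and identity matrices, $\mathbf 1$ for the all-ones vector, and $e_n$ for unit vectors. Finally, $\iota(G)$ is the number of index sets, including $\emptyset$, whose columns in $G$ are linearly independent.

## 2 Preliminary

### 2.1 Network Flow

For $F\in\mathbb N^{N\times T}$, $h\in\mathbb N^T$ and $r\in\mathbb N^N$, define

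$$\kappa(L,M)=h(\bar M)+F(L,M)-r(L),$$

$$w(M)=\min_{L\subseteq[N]}\kappa(L,M)=h(\bar M)-\sum_{n=1}^N[r_n-F(n,M)]^+ .$$

We call $w(M)\ge0$ a *cut inequality*. The integral max-flow min-cut theorem takes the following form.

**Theorem 1 ([10,11]).** *Among integer matrices $O\le A\le F$ with row sums at most $r$ and column sums at most $h$, the largest sum of entries is $\|r\|_1+\min_M w(M)$.*

### 2.2 Shattering and Arrangements

**Definition 2.** A family of sets *shatters* $J$ if every subset of $J$ is the intersection of $J$ with a member. For an integer $\delta\ge1$, a set $\mathcal Y$ of integer vectors *$\delta$-shatters* $J$ if there are integers $a_j$ such that, for every $M\subseteq J$, some $y\in\mathcal Y$ satisfies

$$y_j\le a_j\quad(j\in M),\qquad y_j\ge a_j+\delta\quad(j\in J\setminus M).$$

A set $R$ of rows of $F$ $\delta$-shatters $J$ if the vectors $(F(L,j))_j$, $L\subseteq R$, do so.

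**Theorem 3 (Pajor [16]).** *A family of subsets of a finite set shatters at least as many sets as it has members.*

**Theorem 4 (Whitney, Zaslavsky; see [17, Theorems 2.4 and 2.5]).** *Let $B$ have no zero column. Suppose that the hyperplanes $B_j'y=\eta_j$, $j\in J$, have a common point only when the columns in $J$ are independent. Then the whole arrangement has exactly $\iota(B)$ open regions.*

Such a vector $\eta$ is called *generic*. Each dependent set excludes only a proper subspace, so rational generic vectors exist.

Let $U_q$ be the $q\times q$ $(0,1)$-matrix with $U_q(n,j)=1$ exactly when $n\le j$.

**Theorem 5 (Balogh–Bollobás [18]).** *For every $q$ there is $f(q)\ge q$ such that every $(0,1)$-matrix with at least $f(q)$ distinct columns contains $I_q$, $E-I_q$ or $U_q$ as a submatrix, up to row and column permutations.*

## 3 $(0,1)$-Matrix Completion

### 3.1 Mathematical Model

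A *pattern* is an $N\times T$ $(0,1)$-matrix $F$. The class $\mathcal A(h,r,F)$ consists of the integer matrices $O\le A\le F$ with column sums $h$ and row sums $r$. We call $r$ *feasible* if this class is nonempty. A row of $F$ without zeros is *free*, and $F^+$ denotes $F$ with two free rows appended.

Call $r\in\mathbb N^N$ *admissible* if $\|r\|_1=\|h\|_1$ and $r_n\le F(n,[T])$ for all $n$. Feasible vectors are admissible, and admissible vectors satisfy $w(\emptyset)=w([T])=0$.

The classical criteria select their inequalities from $F$ and $h$, usually by sorting $h$, and then apply them to every $r$. We measure criteria in the same way.

**Definition 6.** The numbers $\tau(F)$, $\sigma(F)$ and $\gamma(F)$ are the least integers for which the following hold for every $h$.

1. Some list of at most $\tau(F)$ cut inequalities characterizes feasibility among admissible vectors.
2. Some list of at most $\sigma(F)$ *additive inequalities* $\sum_n\phi_n(r_n)\le b$ does so. The real functions $\phi_n$ are arbitrary.
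3. Some family of at most $\gamma(F)$ sets contains a minimizer of $w$ for every $r\in\mathbb N^N$.

Theorem 1 gives $\sigma(F)\le\tau(F)\le\gamma(F)$.

### 3.2 A Necessary and Sufficient Condition

We first recall the result to be improved. Group equal columns of $F$ into blocks of sizes $t_1,\dots,t_\lambda$, and sort $h$ in nonincreasing order within each block. The entry $W_{k_1\cdots k_\lambda}$ of the structure tensor is $w(M)$, where $M$ takes the first $k_i$ columns of block $i$.

**Theorem 7 (Mo–Chen–Khong–Qiu [13]).** *The class $\mathcal A(h,r,F)$ is nonempty exactly when $\|h\|_1=\|r\|_1$ and all $\prod_i(t_i+1)$ entries of $W$ are nonnegative.*

**Example 8.** Take three blocks of size $t$, and let each row allow either the first two blocks or the last two. Let $X_i(k)$ be the interval of real numbers exceeded by exactly $k$ entries of $h$ in block $i$. The middle column type is the sum of the other two. Theorem 10 will show that $W_{k_1k_2k_3}$ can be ignored unless $X_1(k_1)+X_3(k_3)$ meets $X_2(k_2)$. At most $3t^2+3t+1$ of the $(t+1)^3$ entries pass this test.

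Integrality also lets us exploit linear relations that hold only approximately. A similar slack of one unit underlies the almost concave sequences of [7].

**Definition 9.** A real $N\times T$ matrix $G$ is a *surrogate* of $F$ if $\|F_j-G_j\|_1<2$ for all $j$. Let $\rho(F)$ be the least rank of a surrogate. Given $G$ and $h$, put

$$\theta_j=h_j-\tfrac12\mathbf 1'(F_j-G_j),\qquad M(x)=\{j:G_j'x<\theta_j\},\qquad \mathcal T_G=\{M(x):x\in\mathbb R^N\}.$$

The family $\mathcal T_G$ does not depend on $r$. Also $\rho(F)\le\operatorname{rank}F\le\lambda$.

**Theorem 10.** *Let $G$ be a surrogate of $F$. The class $\mathcal A(h,r,F)$ is nonempty if and only if $\|h\|_1=\|r\|_1$ and $w(M)\ge0$ for all $M\in\mathcal T_G$. More precisely, for every $r$, some $M(x)$ with $x\in\{0,1\}^N$ minimizes $w$. Moreover,*

$$|\mathcal T_G|\le\iota(G)\le(T+1)^{\operatorname{rank}G},\qquad\text{so that}\qquad\gamma(F)\le(T+1)^{\rho(F)}.$$

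*For $G=F$, the tested values are entries of $W$, and their number is at most*

$$\iota(F)=\sum_{\mathcal I}\prod_{i\in\mathcal I}t_i, \tag{1}$$

*where $\mathcal I\subseteq[\lambda]$ ranges over the linearly independent sets of column types.*

The size of $W$ is the same sum taken over all $\mathcal I\subseteq[\lambda]$. The count rests on a standard fact, which we prove by the linear-dependence argument of Dudley [19].

**Lemma 11.** *For any real $G$ and $\theta$, there are at most $\iota(G)$ sets of the form $\{j:G_j'x<\theta_j\}$.*

**Proof.** By Theorem 3, it suffices to show that no dependent set $J$ is shattered. Let $\sum_{j\in J}b_jG_j=0$ with some $b_j>0$. Then $\sum_{j\in J}b_j(G_j'x-\theta_j)$ does not depend on $x$. It is negative if the set given by $x$ meets $J$ in $\{j:b_j>0\}$. It is nonnegative if that set meets $J$ in $\{j:b_j<0\}$. These two intersections therefore cannot both occur. ∎

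**Proof of Theorem 10.**

*1) Locate a Minimizer.* Choose $L$ from a pair minimizing $\kappa$, and let $x$ be its indicator vector. We have

$$\kappa(L,M)=\|h\|_1-r(L)+\sum_{j\in M}d_j,\qquad d_j=F_j'x-h_j\in\mathbb Z.$$

Hence $M$ is optimal for $L$ if it contains every $j$ with $d_j\le-1$ and no $j$ with $d_j\ge1$. The set $M(x)$ has this property, because

$$|d_j-(G_j'x-\theta_j)|=\left|(F_j-G_j)'\left(x-\tfrac12\mathbf 1\right)\right|\le\tfrac12\|F_j-G_j\|_1<1 .$$

Thus $w(M(x))\le\kappa(L,M(x))=\min_M w(M)$. The criterion follows from Theorem 1.

*2) Count the Sets.* Lemma 11 gives $|\mathcal T_G|\le\iota(G)$, and an independent set has at most $\operatorname{rank}G$ elements. If $G=F$, then $\theta=h$ and $F_j'x$ is constant on each block. So $M(x)$ is an initial segment in every block. An independent set uses at most one column per block, which gives (1). ∎

For rational $G$, the family can be listed by deciding the membership of columns $1,\dots,T$ in turn and discarding inconsistent systems. This takes at most $2T$ linear programs per listed set.

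### 3.3 Complexity Analysis and Comparison

The table compares the two criteria. In its last line, the columns are $a$ days of $a$ hours each. Every row allows either a set of whole days or a set of hours on every day, so the rank is below $2a$.

| Pattern | Theorem 7 | Theorem 10, at most |
|---|---|---|
| Example 8 | $(t+1)^3$ | $3t^2+3t+1$ |
| Zero diagonal, with $G=E$ | $2^T$ | $T+1$, as in [4,5] |
| $\lambda$ blocks, then one extra zero per column | up to $2^T$ | $\prod_i(t_i+1)$ for the original blocks |
| Days and hours, $T=a^2$ | up to $2^T$ | $(T+1)^{2\sqrt T}$ |

We next show that (1) is sharp for patterns with many rows, the regime emphasized in [13]. Call two columns *adjacent* if both have a one in some common row.

**Theorem 12.** *Let $B$ be a pattern with $T\ge2$ columns whose adjacency graph is connected. There is $m_0$ such that the following hold for every $F$ obtained by repeating each row of $B$ at least $m_0$ times.*

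*(a) If all columns are pairwise adjacent, for instance if $B$ has a free row, then*

$$\sigma(F)=\tau(F)=\iota(F)-2.$$

*(b) If all $t_i\ge2$, then $\sigma(F)\ge\sum_{\mathcal I}\prod_{i\in\mathcal I}(t_i-2)$, with $\mathcal I$ as in (1).*

The next lemma is used in all our lower bounds. Part (d) is the trading argument from the theory of weighted voting games [20]. Let $S_n$ be the support of row $n$ of $F$. Call a $(0,1)$-matrix $A\le F$ *tight at $K$* if, for every $n$, the support of row $n$ of $A$ is comparable under inclusion with $K\cap S_n$.

**Lemma 13.**

*(a) If $A\in\mathcal A(h,r,F)$, then $w(K)=0$ when $A$ is tight at $K$, and $w(K)\ge1$ otherwise.*

*(b) Let integers $0\le g_j\le\|F_j\|_1$ and a row set $L$ satisfy $F(L,j)\le g_j$ on $M$ and $F(L,j)\ge g_j$ on $\bar M$. Then some $(0,1)$-matrix $A\le F$ with column sums $g$ is tight at $M$.*

*(c) Let $r$ be admissible. Suppose two rows of $F$ have the same support $S$ and the same prescribed sum $\mu$, with $0<\mu<|S|$. Splitting these sums into $\mu+1$ and $\mu-1$ preserves admissibility. It lowers $w(K)$ by one if $|K\cap S|=\mu$, and otherwise leaves $w(K)$ unchanged.*

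*(d) Fix $h$ and a partition of the rows into two groups. Suppose that, for $i,i'\in[\ell]$, the vector $(v^i,u^{i'})$ is admissible, and is feasible exactly when $i\ne i'$. Then $\sigma(F)\ge\ell$.*

**Proof.** (a) We have $h(\bar K)=\sum_nA(n,\bar K)$ and $r_n-F(n,K)=A(n,\bar K)-(F-A)(n,K)$. Therefore

$$w(K)=\sum_n\min\{A(n,\bar K),\,(F-A)(n,K)\}.$$

A term vanishes exactly when the two sets in question are comparable.

(b) In a column of $M$, fill all allowed positions in $L$ and put the remaining ones outside $L$. In a column of $\bar M$, put all ones inside $L$. Rows in $L$ are then full on $M$, and the other rows vanish on $\bar M$.

(c) For an integer $k$, the value $[\mu+1-k]^++[\mu-1-k]^+-2[\mu-k]^+$ is $1$ if $k=\mu$ and $0$ otherwise.

(d) Each $(v^i,u^i)$ violates some inequality of the list. An additive function has the same total on $(v^i,u^i),(v^{i'},u^{i'})$ as on $(v^i,u^{i'}),(v^{i'},u^i)$. For $i\ne i'$ the last two vectors are feasible, so no inequality is violated by both of the first two. ∎

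**Proof of Theorem 12.** Call a nontrivial set $M$ a *bond* if $M$ and $\bar M$ both induce connected adjacency graphs.

*1) Select the Bonds.* We choose a rational vector $\eta$, a family $\mathcal M$ of bonds, and rational points $y^M$ such that

$$B_j'y^M<\eta_j\quad(j\in M),\qquad B_j'y^M>\eta_j\quad(j\notin M).$$

In case (a), every nontrivial set is a bond. Theorem 4 provides $\iota(B)-2=\iota(F)-2$ of them.

In case (b), set aside two columns of each block. Apply Theorem 4 to the remaining columns, and choose a point in each region. Give the two reserved columns of each block thresholds above and below all values at these points. Each resulting set, and its complement, meets every block, so the set is a bond. The number of these sets is the sum in (b).

Let $S_\alpha$ be the support of row $\alpha$ of $B$, and put $\Delta=\sum_\alpha(|S_\alpha|+2)$. Scale $\eta$ and all $y^M$ so that they are integral and $|B_j'y^M-\eta_j|\ge\Delta$. Then add $q\mathbf 1$ to each $y^M$ and $q\|B_j\|_1$ to $\eta_j$. For a large integer $q$, we obtain

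$$0\le y^M_\alpha\le2q,\qquad\Delta\le\eta_j\le2q\|B_j\|_1 .$$

*2) Construct a Matrix for Each Bond.* Let $F^0$ have $2q$ *bulk* copies and $|S_\alpha|+2$ *probe* copies of each row $\alpha$. Fix $M\in\mathcal M$ and put $M_\alpha=M\cap S_\alpha$. We define $A^M\le F^0$.

The probes of type $\alpha$ receive the supports $M_\alpha$, $M_\alpha$, and $M_\alpha\triangle\{j\}$ for $j\in S_\alpha$. Altogether, the probes place $\pi_j\in[0,\Delta]$ ones in column $j$. Fill the bulk rows by Lemma 13(b), with $g=\eta-\pi$ and with $L$ containing $y^M_\alpha$ bulk rows of type $\alpha$. Then $A^M$ has column sums $\eta$ and is tight at $M$.

Suppose that $A^M$ is tight at $K$, and put $K_\alpha=K\cap S_\alpha$. This set is comparable with $M_\alpha$.

- If $\emptyset\ne K_\alpha\subsetneq M_\alpha$, it is incomparable with $M_\alpha\setminus\{j\}$ for $j\in K_\alpha$.
- If $M_\alpha\subsetneq K_\alpha\ne S_\alpha$, it is incomparable with $M_\alpha\cup\{j\}$ for $j\in S_\alpha\setminus K_\alpha$.

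Hence $K_\alpha\in\{\emptyset,M_\alpha,S_\alpha\}$ for all $\alpha$. So $K$ separates no adjacent pair within $M$ or within $\bar M$, and thus $K\in\{\emptyset,M,\bar M,[T]\}$. By connectivity, some type $\alpha$ has $\emptyset\ne M_\alpha\ne S_\alpha$, which excludes $\bar M$. Therefore $M$ is the only nontrivial set at which $A^M$ is tight.

*3) Exchange the Row Sums.* Let $u^M$ be the row sums of $A^M$. Obtain $v^M$ by splitting the two equal probes of the type $\alpha$ just found. With $m_0=2(2q+T+2)$, the pattern $F$ contains two disjoint copies of $F^0$. Give all other rows the sum zero, and set $h=2\eta$.

For $M,\tilde M\in\mathcal M$, the stack of $A^M$ and $A^{\tilde M}$ is tight at a nontrivial $K$ exactly when $K=M=\tilde M$. By Lemma 13(a),(c) and Theorem 1, the admissible vector $(v^M,u^{\tilde M})$ is feasible exactly when $M\ne\tilde M$. Lemma 13(d) gives $\sigma(F)\ge|\mathcal M|$.

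Finally, large positive and negative multiples of $\mathbf 1$ show that both trivial sets belong to $\mathcal T_F$. They need not be tested for admissible $r$, so $\tau(F)\le\iota(F)-2$. ∎

### 3.4 Arbitrary Patterns

Without any repetition of rows, $\rho$ still determines the logarithm of the optimal number of cut inequalities up to logarithmic factors. Note that $\rho(F)\le\rho(F^+)\le\rho(F)+1$.

**Theorem 14.** *For every pattern $F$ with $\rho=\rho(F)$ larger than an absolute constant,*

$$\gamma(F)\ge2^{\Omega(\rho/\log\rho)},\qquad\tau(F^+)\ge2^{\Omega(\rho/\log\rho)},\qquad\sigma(F^+)\ge2^{\Omega(\sqrt\rho/\log^2\rho)} .$$

*The implied constants are absolute. A rational surrogate $G$ can be computed in polynomial time for which these bounds hold with $\operatorname{rank}G$ in place of $\rho$.*

We need three lemmas. A *double basis* of size $k\ge0$ consists of a set $J$ of $k$ columns and disjoint sets $R_1,R_2$ of $k$ rows, with $F[R_1,J]$ and $F[R_2,J]$ nonsingular. Disjoint bases play a similar role in anti-concentration theory [21]. A double basis is *maximal* if it cannot be extended by one column and two rows.

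**Lemma 15.** *Let $(J,R_1,R_2)$ be a maximal double basis of size $k$, and put $R=R_1\cup R_2$. Let $V$ be spanned by $F_j$ for $j\in J$ and $e_n$ for $n\in R$. Then every column can be written as*

$$F_j=v_j+c_je_{n_j},\qquad v_j\in V,$$

*where $n_j\notin R$ if $c_j\ne0$, and at most $2^{2k+1}$ of the $v_j$ are distinct.*

**Proof.** Fix $j$. For $i=1,2$, let

$$p^i=F[[N],J]\,F[R_i,J]^{-1}F[R_i,j].$$

For $n\notin R$ and $j\notin J$, the Schur complement formula shows that $F[R_i\cup\{n\},J\cup\{j\}]$ is nonsingular exactly when $F(n,j)\ne p^i_n$. If each of $p^1,p^2$ differed from $F_j$ in two rows outside $R$, we could choose distinct rows and extend the double basis. Thus some $p^i$ differs from $F_j$ in at most one row outside $R$. This also holds for $j\in J$, where $p^i=F_j$.

Let $v_j$ equal $F_j$ on $R$ and $p^i$ elsewhere. It lies in $V$ and is determined by $i$ and $F[R,j]$. ∎

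Part (a) of the next lemma uses a folklore deletion–contraction argument. Part (b) adapts the generalized Sauer lemma of Haussler and Long [22], which covers $\delta=1$.

**Lemma 16.**

*(a) A list of vectors made of three bases of $\mathbb R^s$ has at least $4^s$ distinct subset sums.*

*(b) If $\mathcal Y\subseteq\{0,\dots,Z\}^s$ $\delta$-shatters no set of more than $d$ coordinates, then $|\mathcal Y|\le\delta^s(1+sZ)^d$.*

**Proof.** (a) We first show by induction that any finite list has at least as many subset sums as independent sublists. Deleting a zero vector changes neither count. Let $v\ne0$ be in the list, and let $\Sigma$ be the set of subset sums of the other vectors. On every line parallel to $v$ that meets $\Sigma$, the set $\Sigma+v$ has a point outside $\Sigma$. These lines are the subset sums in the quotient by $\mathbb Rv$. By induction, their number is at least the number of independent sublists containing $v$, while $|\Sigma|$ is at least the number avoiding $v$.

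Now choose any subset of the first basis and complete it to a basis from the second. Keep any subset of the added vectors, complete from the third basis, and again keep any subset of the added vectors. This produces $\sum_{i,l}\binom si\binom{s-i}l2^{s-i-l}=4^s$ distinct independent sublists.

(b) We prove the stronger bound $|\mathcal Y|\le\delta^s\sum_{i\le d}\binom siZ^i$ by induction on $s$. The case $s=0$ is clear. Let $\mathcal P$ be the projection of $\mathcal Y$ onto the first $s-1$ coordinates. For $0\le a<Z$, let $\mathcal P_a$ consist of the points having one extension in $\mathcal Y$ with last coordinate at most $a$ and another with last coordinate at least $a+\delta$.

A point with $\ell$ extensions lies in at least $\ell-\delta$ of the $\mathcal P_a$. Hence

$$|\mathcal Y|\le\delta|\mathcal P|+\sum_a|\mathcal P_a|.$$

If $\mathcal P_a$ $\delta$-shatters $J$, then $\mathcal Y$ $\delta$-shatters $J\cup\{s\}$. So $\mathcal P_a$ satisfies the hypothesis with $d-1$, and is empty if $d=0$. Induction and Pascal's rule give the bound. ∎

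**Lemma 17.** *Let $J$ be a set of $d\ge2$ columns.*

*(a) If the rows of $F$ $2$-shatter $J$, then $\gamma(F)\ge2^d$ and $\tau(F^+)\ge2^d-2$.*

*(b) If two disjoint sets of rows each $1$-shatter $J$, then $\sigma(F^+)\ge\binom d{\lfloor d/2\rfloor}$.*

**Proof.** Throughout, columns outside $J$ and unused rows receive the sum zero.

(a) Let $a_j$ be the thresholds, and let $L_M$ be the row set witnessing $M\subseteq J$. First take $h_j=a_j+1$ on $J$, with $r_n=F(n,[T])$ on $L_M$ and $r_n=0$ elsewhere. Then

$$w(K)=\sum_{j\notin K}\big(h_j-F(L_M,j)\big).$$

The summand is positive on $M$ and negative on $J\setminus M$. So every minimizer has $K\cap J=M$, which gives $\gamma(F)\ge2^d$.

Next let $\emptyset\ne M\subsetneq J$. Lemma 13(b) gives a matrix tight at $M$, with column sums $a_j$ on $M$ and $a_j+2$ on $J\setminus M$. Give both free rows the support $M$. The column sums become $a_j+2$ on all of $J$, independently of $M$.

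Split the two free rows. This lowers $w(K)$ only when $|K|=|M|$. Every such $K\ne M$ is incomparable with $M$, so $w(K)\ge1$ held before the split. Thus $M$ is the only violated cut, and it must appear in the list.

(b) Let $a^1,a^2$ be the thresholds, and put $\mu=\lfloor d/2\rfloor$. For each $\mu$-subset $M$ of $J$, Lemma 13(b) gives a matrix $A^i_M$ on the $i$th row set that is tight at $M$. Its column sums are $a^i_j$ on $M$ and $a^i_j+1$ on $J\setminus M$.

Stack $A^1_M$, $A^2_{\tilde M}$ and two free rows with supports $M$ and $\tilde M$. The column sums on $J$ are always $a^1_j+a^2_j+2$. Now prescribe the sums $\mu+1$ and $\mu-1$ for the free rows. If $M\ne\tilde M$, these are realized by moving a one between the free rows in a column of $\tilde M\setminus M$. If $M=\tilde M$, then $w(M)=-1$. Lemma 13(d) applies. ∎

**Proof of Theorem 14.**

*1) Construct a Surrogate.* Build a maximal double basis greedily, using Gaussian elimination, and apply Lemma 15. Put $Q=\{n_j:|c_j|\ge2\}$ and $m=|Q|$. Let $G_j=v_j$ if $|c_j|<2$, and $G_j=F_j$ otherwise. This is a surrogate whose columns lie in $V+\operatorname{span}\{e_n:n\in Q\}$. Hence

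$$\rho\le\operatorname{rank}G\le3k+m. \tag{2}$$

For each $n\in Q$, choose one column $j$ with $n_j=n$ and $|c_j|\ge2$. These columns form a set $J_Q$. Ordering them as their rows, we have

$$F[Q,J_Q]=D+H, \tag{3}$$

where $D$ is diagonal with diagonal entries of modulus at least $2$, and $H$ consists of the restrictions of the $v_j$ to $Q$. Since $Q\cap R=\emptyset$, we have $\operatorname{rank}H\le k$.

*2) Find a $2$-Shattered Set.* We exhibit a submatrix $P$ with $s\ge(3k+m)/13$ columns and at most $2s$ rows such that

$$\mathcal Y=\{P'x+y:\ x,y\text{ are }(0,1)\text{-vectors}\}$$

has at least $4^{0.9s}$ elements.

If $m\le10k$, take $P=F[R,J]$ and $s=k$. The rows of $P$ and the unit vectors form three bases, so Lemma 16(a) applies.

If $m>10k$, take $P=D+H$ and $s=m$. The map $(x,y)\mapsto Dx+y$ is a bijection onto a product of $m$ four-element sets. For pairs with a given value of $P'x+y$, the vector $Dx+y$ lies in a fixed translate of the image of $H'$. A point of this affine space is determined by a fixed set of at most $k$ coordinates. So there are at most $4^k$ such pairs, and $|\mathcal Y|\ge4^{m-k}\ge4^{0.9s}$.

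Let $d$ be the largest size of a set $3$-shattered by $\mathcal Y$. Lemma 16(b) with $Z=2s+1$ gives

$$4^{0.9s}\le3^s(2s^2+s+1)^d .$$

Since $4^{0.9}>3.4$, we obtain $d=\Omega(s/\log s)$. Removing $y$ lowers each coordinate by zero or one, so the rows of $F$ $2$-shatter the same set. Lemma 17(a) and (2) prove the first two bounds.

*3) Find a Set That Is $1$-Shattered Twice.* In (3), the off-diagonal entries of $H$ lie in $\{0,1\}$ and the diagonal entries do not. With $\circ$ denoting the entrywise product, $H\circ H-H$ is therefore a nonsingular diagonal matrix. Its rank is at most $k^2+k$. So $m\le k^2+k$, and (2) gives $k=\Omega(\sqrt{\operatorname{rank}G})$.

The rows of $F[R_1,J]$ have $2^k$ distinct subset sums. By Lemma 16(b), they $1$-shatter a set $J_1\subseteq J$ with $|J_1|\ge k/\log_2(1+k^2)$. The matrix $F[R_2,J_1]$ has full column rank, so its rows have at least $2^{|J_1|}$ subset sums. They therefore $1$-shatter a set $J_2\subseteq J_1$ with $|J_2|\ge k/\log_2^2(1+k^2)$. Apply Lemma 17(b) to $J_2$. ∎

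The stack $F$ of two copies of $I_T$ shows that two hypotheses are needed. Its columns are at distance exactly $2$ from zero, while $\gamma(F)=2^T$ by Lemma 17(a). So the strict inequality in Definition 9 cannot be relaxed. Also, the $T$ sets $[T]\setminus\{j\}$ decide feasibility for this pattern. So the free rows cannot be omitted from the bounds on $\tau$ and $\sigma$.

### 3.5 Hereditary Classes of Patterns

Let $\mathcal F$ be a class of patterns containing all all-ones matrices. Assume that it is closed under permuting and deleting rows and columns, and under appending a free row. Let $\tau_{\mathcal F}(T)$ and $\sigma_{\mathcal F}(T)$ be the maxima of $\tau$ and $\sigma$ over its members with $T$ columns. The *$q$-fold blow-up* of a pattern repeats every row and column $q$ times. Consider the four sequences

$$U_q,\qquad\begin{bmatrix}I_q\\I_q\end{bmatrix},\qquad\begin{bmatrix}I_q\\E-I_q\end{bmatrix},\qquad\begin{bmatrix}E-I_q\\E-I_q\end{bmatrix}\qquad(q\ge1). \tag{4}$$

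**Theorem 18.** *If $\mathcal F$ contains an entire sequence from (4), then for all $T\ge2$,*

$$\tau_{\mathcal F}(T)=2^T-2,\qquad\sigma_{\mathcal F}(T)\ge\binom T{\lfloor T/2\rfloor}.$$

*Otherwise both functions are $\Theta(T^\beta)$, where $\beta$ is the largest order of a nonsingular pattern all of whose blow-ups belong to $\mathcal F$.*

For Anstee's class, with at most one zero per column, $\beta=1$. If two zeros per column are allowed, the last sequence in (4) appears, and every nontrivial cut inequality may be needed.

**Proof.**

*1) The Exponential Case.* Fix $M\subseteq[T]$, and let $\chi$ be its indicator. The rows of $I_{2T}$ clearly $1$-shatter the first $T$ columns. In $E-I_{2T}$, take the rows in $M$ and $T-|M|$ of the last $T$ rows. Their sum in column $j\le T$ is $T-\chi_j$, so this matrix also $1$-shatters these columns.

In $U_{4T}$, keep the columns $4,8,\dots,4T$. Each range $4i-3,\dots,4i$ contains two odd rows. The sequence $0,\,1-\chi_1,\,2-\chi_2,\dots$ has increments in $\{0,1,2\}$. So we can choose odd rows whose sum in column $4i$ is $i-\chi_i$ for all $i$. The same holds for the even rows.

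Each sequence in (4) thus yields a member of $\mathcal F$ whose $T$ columns are $1$-shattered by two disjoint row sets. Their union $2$-shatters the columns. Lemma 17 gives both lower bounds, and $\tau\le2^T-2$ always holds.

*2) Structure in the Remaining Case.* Each matrix in (4) is a submatrix of the next one in its sequence. So there is $q$ for which $\mathcal F$ contains none of the four.

Suppose that $F\in\mathcal F$ has a double basis of size at least $f(f(q))$. Its columns are pairwise distinct on $R_1$, and also on $R_2$. Apply Theorem 5 on $R_1$ to select $f(q)$ columns, and then on $R_2$ to select $q$ of these. We obtain $U_q$ or one of the three stacks, a contradiction.

Double bases therefore have bounded size. A twofold blow-up of a nonsingular pattern is a double basis, so $\beta$ is finite. Also $\beta\ge1$.

Given $F\in\mathcal F$, apply Lemma 15. Obtain $G_j$ from $v_j$ by replacing any entry outside $\{0,1\}$ with zero. Then $G$ is a $(0,1)$-surrogate that differs from $F$ in at most one entry per column. It has boundedly many distinct columns, and hence boundedly many distinct rows.

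*3) Determine the Exponent.* We separate large from small classes, as is done in counting hereditary graph classes [23]. There are finitely many nonsingular patterns of order $\beta+1$. Choose $q_1$ such that none has its $q_1$-fold blow-up in $\mathcal F$. Call a class of equal rows, or of equal columns, of $G$ *large* if it has at least $(\beta+2)q_1$ members. Let $G^0$ be the submatrix on the large classes.

Suppose that $G^0$ has a nonsingular submatrix of order $\beta+1$. Select $q_1$ columns from each of its column classes. On these columns, $F$ and $G$ differ in at most $(\beta+1)q_1$ rows. Each of its row classes contains $q_1$ other rows, so $F$ contains a forbidden blow-up. Hence $\operatorname{rank}G^0\le\beta$.

Only $O(1)$ rows and columns lie outside $G^0$. Fix the entries of $x\in\{0,1\}^N$ on those rows. By Lemma 11 with shifted thresholds, $M(x)$ has at most $(T+1)^\beta$ intersections with the columns of $G^0$. Altogether there are $O(T^\beta)$ sets $M(x)$ with $x\in\{0,1\}^N$. Theorem 10 gives $\tau_{\mathcal F}(T)=O(T^\beta)$.

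Conversely, take a pattern attaining $\beta$. Repeat each column at least $\lfloor T/\beta\rfloor$ times to obtain $T$ columns, append a free row, and repeat all rows sufficiently often. The result lies in $\mathcal F$. Theorem 12(a) gives $\sigma_{\mathcal F}(T)\ge\lfloor T/\beta\rfloor^\beta-2$ for large $T$. ∎

## 4 Differentiated Energy Services

In the model of [13], $h_j$ is the supply in time slot $j$. Load $n$ needs $r_n$ units, at most one per slot, within the service time given by row $n$ of $F$. Assume $r_n\le F(n,[T])$. The supply is *adequate* if all loads can be served without exceeding $h$. The *adequacy gap* is the least total purchase that makes it adequate.

Let $B$ have one row for each service time on offer, and let $\mathcal T$ be the family of sets $\{j:B_j'y<h_j\}$ with $y$ real.

**Corollary 19.** *The family $\mathcal T$ has at most $\iota(B)$ members. For every collection of loads using these service times, the adequacy gap is $-\min_{M\in\mathcal T}w(M)$. In particular, the supply is adequate exactly when $w\ge0$ on $\mathcal T$.*

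**Proof.** Lemma 11 bounds the size. The row space of $F$ lies in that of $B$, so $\mathcal T_F\subseteq\mathcal T$. By Theorems 1 and 10, a largest partial allocation leaves $-\min_{M\in\mathcal T}w(M)$ units unserved. Each purchased unit lowers this number by at most one. Conversely, one can complete the rows arbitrarily and buy the added units. ∎

The provider can therefore fix the list before any load arrives. Suppose that the service times are intervals $(T_a,T_d]$ between instants $T_0<\dots<T_\ell$. Join $a$ and $d$ whenever that interval is offered. Taking consecutive differences, after padding with a zero at each end, is injective and sends this interval to $e_a-e_d$. Hence $\operatorname{rank}B=\ell+1-\nu$, where $\nu$ is the number of components of the graph.

With a common arrival time and $\ell$ deadlines, the graph is a star and $B$ has a free row. By Theorem 12(a), the staircase criterion of [9,13] then cannot be shortened in the worst case, apart from its two trivial entries.

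## 5 Rate-constrained Services and Integer Matrix Completion

Let $C\in\mathbb N^{N\times T}$ give an individual bound for each entry. Define $\mathcal A(h,r,C)$, $w$ and surrogates with $C$ in place of $F$.

**Theorem 20.** *Let $G$ be a surrogate of $C$. The family $\mathcal T_G$ has at most $\iota(G)$ members and contains a minimizer of $w$ for every $r$. The class $\mathcal A(h,r,C)$ is nonempty if and only if $\|h\|_1=\|r\|_1$ and $w\ge0$ on $\mathcal T_G$.*

**Proof.** Theorem 1 holds for $C$, and the numbers $d_j=C_j'x-h_j$ are integers for $(0,1)$-vectors $x$. The proof of Theorem 10 uses nothing else about the pattern. ∎

A ceiling charging rate $\bar r_n$ corresponds to $C(n,j)=\bar r_nF(n,j)$. Scaling rows does not enlarge the row space. So the same family $\mathcal T$ from Corollary 19 serves all choices of ceiling rates.

## 6 Conclusions and Future Work

The structure-tensor criterion can be reduced to one inequality per independent column set, and further by passing to a surrogate of lower rank. The first reduction is exactly optimal under the hypotheses of Theorem 12(a). For patterns with two free rows, the second is optimal among cut criteria up to logarithmic factors in the exponent. For the hereditary classes considered here, polynomial growth has an explicit integer exponent, and the only alternative is exponential growth.

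Two questions remain open. For arbitrary additive inequalities, Theorem 14 has $\sqrt\rho$ where the cut bounds have $\rho$, and we do not know whether this loss is real. A classification without free rows is also missing; it would have to combine rank with connectivity.
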